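\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\title{Private Synthetic Databases for Smooth Queries:\\ A Short Proof by Taylor's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the private release of a synthetic database that is accurate for all functions on $[-1,1]^d$ with bounded derivatives up to order $K$. Jin, Wang, Huang, Zhong and Wang showed that an $\epsilon$-differentially private mechanism can reach error $O(n^{-\frac{K}{2d+K}}/\epsilon)$ in polynomial time. Their proof rests on a theorem about uniform approximation by trigonometric polynomials with small coefficients. We give a short proof in which Taylor's formula is the only approximation result. The mechanism is a noisy histogram whose cells store a constant number of moments. It meets all of the original guarantees on privacy, accuracy, running time and size, for every $\epsilon>0$, and it outputs exactly $n$ points. With another cell size, the same proof improves the exponent of the error to $\frac{K}{d+K}$.
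\end{abstract}

\section{Introduction}\label{sec:intro}

Many datasets that would be useful for learning describe individuals, and so cannot be published as they are. \emph{Differential privacy} \cite{DMNS06} specifies what may be published instead: the output of a randomized algorithm whose distribution hardly depends on any one record. A particularly convenient output is a \emph{synthetic database}, on which users can run their existing programs.

Blum, Ligett and Roth \cite{BLR08} proved that one private synthetic database can be accurate for exponentially many linear queries. Under cryptographic assumptions, such a database cannot be computed efficiently in general \cite{UV11}. It is therefore natural to look for useful query classes that admit fast mechanisms.

The \emph{smooth} queries on $[-1,1]^d$, for constant $d$, are one such class. Wang, Fan, Zhang and Wang \cite{WFZW13} answered all $K$-smooth queries from a private summary, with error $O(n^{-\frac{K}{2d+K}}/\epsilon)$. Jin, Wang, Huang, Zhong and Wang \cite{JWHZW14} obtained the same error with a synthetic database; see also the journal article \cite{W16}. Their mechanism perturbs the Chebyshev moments of the data, fits a distribution to these moments, and samples from it. Its analysis depends on a multivariate Jackson-type approximation theorem from \cite{WFZW13}.

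Later work has concentrated on the rate. For $K=1$, optimal or nearly optimal mechanisms are given in \cite{BSV24,HVZ23}. Under the weaker $(\epsilon,\delta)$-differential privacy, Musco, Musco, Rosenblatt and Singh \cite{MMRS25} sharpened the Chebyshev method for $K=1$, and Ding, He and Zhu \cite{DHZ26a} extended it to the nearly optimal error $\tilde O(n^{-\min\{1,K/d\}})$ for every $K$. These two analyses combine Jackson's theorem with decay estimates for Chebyshev coefficients.

Our main result is a short proof of the main theorem of \cite{JWHZW14}, namely that a mechanism with its four guarantees exists. The proof is short because the mechanism measures different statistics. We cut the cube into cells and perturb the moments of degree less than $K$ in each cell. Taylor's formula shows that these moments control every smooth query. A record contributes to only a constant number of them, so the noise is small. The fitted weights need only a constant number of points in each cell, so they can be rounded down to integers, and no sampling is required.

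The ingredients have earlier sources. We keep the grid and the $l_1$ fit of \cite{JWHZW14}. Adding noise, solving a linear program and rounding a sparse solution is the method of Barak et al.\ \cite{BCDKMT07} for contingency tables. Cellwise Taylor approximation is classical, and underlies the entropy bounds of Kolmogorov and Tikhomirov \cite{KT59}. Sparse measures with prescribed local moments are used in cubature \cite{LL12}. For $K=1$ our mechanism reduces to a perturbed histogram, as in \cite{WZ10,HVZ23}. The closest use of localized moments in private synthesis that we know is in \cite{DHZ26b}, which uses wavelets to treat kernel distances under $(\epsilon,\delta)$-differential privacy. Our contribution is to show that plain monomials on a single partition are enough for the whole theorem.

Section \ref{sec:prelim} fixes the definitions and lists the standard facts we use. Section \ref{sec:results} presents the theorem and the mechanism, and compares the argument with earlier ones. Section \ref{sec:conclusion} concludes. The appendix contains the complete proofs.

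\section{Preliminaries}\label{sec:prelim}

Fix integers $d,K\ge1$ and a real number $B>0$. Constants hidden in $O(\cdot)$ depend only on these three parameters. A database $D$ is a list of $n$ points of $[-1,1]^d$, where $n$ is public. Two databases are neighbors if they differ in one entry.

\begin{defn}[$\epsilon$-differential privacy]
A mechanism $\mathcal S$ is $\epsilon$-differentially private if $\mathbb P(\mathcal S(D)\in T)\le e^{\epsilon}\,\mathbb P(\mathcal S(D')\in T)$ for all neighbors $D,D'$ and all events $T$.
\end{defn}

For a tuple $\mathbf k=(k_1,\dots,k_d)$ of nonnegative integers, write $|\mathbf k|=\sum_i k_i$, $\mathbf k!=\prod_i k_i!$ and $\mathbf x^{\mathbf k}=\prod_i x_i^{k_i}$, and let $\partial^{\mathbf k}$ be the corresponding partial derivative. The class $C_B^K$ consists of the functions $f$ on $[-1,1]^d$ with $|\partial^{\mathbf k}f|\le B$ for all $|\mathbf k|\le K$. Each such $f$ defines a \emph{$K$-smooth query} $q_f(D)=\frac1{|D|}\sum_{\mathbf x\in D}f(\mathbf x)$.

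\begin{defn}[$(\alpha,\beta)$-accuracy]
A mechanism with synthetic output $\tilde D$ is $(\alpha,\beta)$-accurate if, for every input $D$ of size $n$,
\[
\mathbb P\big(\exists f\in C_B^K:\ |q_f(\tilde D)-q_f(D)|\ge\alpha\big)\le\beta .
\]
\end{defn}

Let $\mathcal G_N$ be the grid of centers obtained by dividing $[-1,1]^d$ into $N^d$ equal cubes. Rounding a point to a nearest grid point moves each coordinate by at most $1/N$. It therefore changes the value of any $f\in C_B^K$ by at most $dB/N$.

We use three textbook facts.

\paragraph{Laplace mechanism \cite{DMNS06}.} Let $\mathrm{Lap}(\sigma)$ have density $\frac1{2\sigma}e^{-|x|/\sigma}$. Suppose a vector statistic changes by at most $s$ in $l_1$ norm between neighbors. Then adding independent $\mathrm{Lap}(s/\epsilon)$ noise to its coordinates is $\epsilon$-differentially private, and so is any function of the result.

\paragraph{Taylor's formula.} For $f\in C_B^K$ and $\mathbf a,\mathbf y\in[-1,1]^d$,
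\[
\Big|f(\mathbf y)-\sum_{|\mathbf k|<K}\frac{\partial^{\mathbf k}f(\mathbf a)}{\mathbf k!}(\mathbf y-\mathbf a)^{\mathbf k}\Big|\le B\,\|\mathbf y-\mathbf a\|_1^K .
\]

\paragraph{Carath\'eodory's theorem \cite[Chapter 7]{S86}.} A nonnegative combination of vectors in $\mathbb R^r$ is also a nonnegative combination of at most $r$ of them.

\medskip
As in \cite{JWHZW14}, running time counts arithmetic operations. Taking an integer part or drawing a uniform or Laplace variable has unit cost. For the running time alone we use linear programming duality and a general-purpose solver: for fixed $r$, a linear program with $r$ variables and $s$ constraints can be solved deterministically in $O(s)$ operations (Megiddo \cite{M84}).

\section{Theoretical Results}\label{sec:results}

Section \ref{sec:mech} states the theorem and gives the mechanism. Section \ref{sec:large} treats very large $\epsilon$, and Section \ref{sec:compare} makes the comparison with existing proofs. Throughout, we write
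\[
\tau:=n^{\frac1{2d+K}} .
\]

\subsection{The $\epsilon$-differentially Private Mechanism}\label{sec:mech}

The theorem below contains the four guarantees of \cite[Theorem 3.1]{JWHZW14}. The unspecified constant in the failure probability there can be taken to be $1$.

\begin{thm}\label{thm:main}
For every $n\ge1$ and $\epsilon>0$ there is a mechanism that outputs a synthetic database in $[-1,1]^d$ and has the following properties.

1) It is $\epsilon$-differentially private.

2) It is $(\alpha,\beta)$-accurate with $\alpha=O(n^{-\frac K{2d+K}}/\epsilon)$, for every $\beta\ge e^{-n^{\frac1{2d+K}}}$.

3) It runs in time $O(n+n^{\frac{3dK}{4d+2K}})$, and hence in time $O(n^{\frac{3dK+5d}{4d+2K}})$.

4) Its output has exactly $n$ points, and hence size $O(n^{1+\frac{K+1}{2d+K}})$.
\end{thm}

The proof is in Appendix \ref{app:main}. Unless $\epsilon$ is very large, the mechanism is Algorithm \ref{alg:main}, which uses the following matrix.

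Given an integer $t\ge1$, divide $[-1,1]^d$ into $t^d$ equal cubes, called \emph{cells}, and let $\mathbf a_I$ be the center of the cell $I$. Put $N=t^K$. Since $t$ divides $N$, each point of $\mathcal G_N$ lies in exactly one cell. Let $r=\binom{d+K-1}{d}$ be the number of tuples with $|\mathbf k|<K$, and put $R=rt^d$. The matrix $W$ has one row for each of the $R$ pairs $(I,\mathbf k)$ and one column for each $\mathbf y\in\mathcal G_N$:
\[
W_{(I,\mathbf k),\mathbf y}=\begin{cases}(\mathbf y-\mathbf a_I)^{\mathbf k}&\text{if }\mathbf y\in I,\\ 0&\text{otherwise.}\end{cases}
\]

\begin{algorithm}[ht]
\caption{Private Synthetic Database from Cellwise Moments}\label{alg:main}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE Database $D$ of size $n$, privacy parameter $\epsilon>0$, integer $t\ge1$.
\ENSURE Synthetic database $\tilde D$ of size $n$.
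\STATE Round the records to $\mathcal G_N$. Let $h_{\mathbf y}$ be the number of records rounded to $\mathbf y$.
\STATE Set $\hat{\mathbf b}=W\mathbf h+\boldsymbol\Delta$, where $\boldsymbol\Delta$ has independent $\mathrm{Lap}(2r/\epsilon)$ coordinates.
\STATE Find a minimizer $\mathbf u^*$ of $\|W\mathbf u-\hat{\mathbf b}\|_1$ over $\mathbf u\ge0$ with at most $R$ nonzero entries.
\STATE List $v_{\mathbf y}=\lfloor u^*_{\mathbf y}\rfloor$ copies of each $\mathbf y\in\mathcal G_N$ in a fixed order, stopping at $n$ points. If the list is shorter than $n$, pad it with copies of the origin. Return the list as $\tilde D$.
\end{algorithmic}
\end{algorithm}

Step 3 is a feasible linear program whose objective is bounded below, so it has a minimizer. Since $W$ has $R$ rows, Carath\'eodory's theorem gives one with at most $R$ nonzero entries. We analyze the algorithm for all $t$ at once.

\begin{prop}\label{prop:t}
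For all $t\ge1$ and $\epsilon>0$, Algorithm \ref{alg:main} is $\epsilon$-differentially private, runs in time $O(n+t^{dK})$, outputs $n$ points, and is $(\alpha,e^{-t^d})$-accurate with
\[
\alpha=3d^KB\left(\frac1{t^{K}}+\frac{r^2t^d}{n}\Big(1+\frac{16}{\epsilon}\Big)\right).
\]
\end{prop}

The two terms have a direct meaning. On each cell a smooth function is within $O(t^{-K})$ of its Taylor polynomial, which explains the first term. The sum of that polynomial over the cell depends only on $r$ moments. The noise disturbs these moments by about $1/\epsilon$, and rounding down disturbs them by $O(1)$. Adding over the $t^d$ cells and dividing by $n$ gives the second term.

For $\epsilon\le1$, the choice $t=\lceil\tau\rceil$ already gives Theorem \ref{thm:main}. Balancing the two terms gives a smaller error, as Table \ref{tab:perf} shows.

\begin{table}[ht]\centering
\caption{Performance for a constant $\epsilon$}\label{tab:perf}
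\medskip
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|ccc}
\hline
Mechanism & Accuracy & Running time & Output size\\
\hline
As stated in \cite{JWHZW14} & $O(n^{-\frac K{2d+K}})$ & $O(n^{\frac{3dK+5d}{4d+2K}})$ & $O(n^{1+\frac{K+1}{2d+K}})$\\
Algorithm \ref{alg:main}, $t=\lceil n^{\frac1{2d+K}}\rceil$ & $O(n^{-\frac K{2d+K}})$ & $O(n+n^{\frac{dK}{2d+K}})$ & $n$\\
Algorithm \ref{alg:main}, $t=\lceil n^{\frac1{d+K}}\rceil$ & $O(n^{-\frac K{d+K}})$ & $O(n+n^{\frac{dK}{d+K}})$ & $n$\\
\hline
\end{tabular}
\end{table}

\subsection{Generalization to Arbitrarily Large $\epsilon$}\label{sec:large}

Theorem \ref{thm:main} allows every $\epsilon>0$, so it requires the error to vanish as $\epsilon\to\infty$. This range offers little privacy, and we include it to obtain the statement in full. Randomized response \cite{W65} is enough. Put
\[
M=\lceil n\epsilon\rceil,\qquad p=M^de^{-\epsilon}.
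\]
Round each record to $\mathcal G_M$. Then, independently with probability $p$, replace each record by a uniformly random point of $\mathcal G_M$. Output the resulting $n$ points.

\begin{prop}\label{prop:large}
There is a constant $A\ge1$, depending only on $d$ and $K$, such that for $\epsilon\ge A\sqrt\tau$ this mechanism is well defined, is $\epsilon$-differentially private, runs in time $O(n)$, and is $\big((d+4)B\tau^{-K}/\epsilon,\ e^{-\tau}\big)$-accurate.
\end{prop}

The proof is in Appendix \ref{app:large}.

\subsection{Comparison to Existing Proofs}\label{sec:compare}

Three parts of the proof in \cite{JWHZW14} are no longer needed.

\textbf{1) The approximation theorem.} That proof needs a trigonometric polynomial with bounded coefficients that is uniformly close to $f(\cos\theta_1,\dots,\cos\theta_d)$, and it imports one from \cite{WFZW13}. In our proof the coefficients are $\partial^{\mathbf k}f(\mathbf a_I)/\mathbf k!$, which are bounded by the definition of $C_B^K$.

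\textbf{2) The sampling analysis.} That proof draws more than $n$ points from the fitted distribution and controls every moment by a Chernoff bound and a union bound. We take integer parts.

\textbf{3) The precision analysis.} That proof rounds the entries of the linear program, tracks the resulting error, and bounds subdeterminants in order to apply an interior point bound. Our program splits into blocks with a constant number of rows. Exhaustive search over sets of at most $r$ columns in each block already takes polynomial time, and the solver of \cite{M84} serves only to reach the stated exponent. Its constant grows rapidly with $r$, so we make no claim about practical speed.

The proof of Ding, He and Zhu \cite{DHZ26a} uses a multivariate Jackson theorem, a higher-order coefficient decay theorem, and a convergence theorem for empirical measures. It gives a better rate than ours. It concerns $(\epsilon,\delta)$-differential privacy and expected error, however, and so does not imply Theorem \ref{thm:main}. The wavelet construction of \cite{DHZ26b} also uses Gaussian noise, and it relies on the wavelet characterization of Sobolev norms.

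Jin et al.\ explain their theorem as the existence of a mechanism, and its formal statement names their algorithm as the witness. We prove the guarantees for a different witness and do not reanalyze theirs. Some change is unavoidable if the guarantees are to hold over the whole stated range. Their output lies on a grid $\mathcal G_N$ that does not depend on $\epsilon$. If every record is $(1,\dots,1)$ and $f(\mathbf x)=Bx_1$, its error is at least $B/N$, so their accuracy bound needs $\epsilon=O(1)$. Also, for $d=1$ their sampling loop makes at least $n^{\frac{4K+6}{2K+4}}$ draws, which exceeds the stated time $O(n^{\frac{3K+5}{2K+4}})$. Theorem \ref{thm:main} covers both cases.

\section{Conclusion}\label{sec:conclusion}

A noisy histogram that records a few moments per cell yields a private synthetic database for all smooth queries. Taylor's formula and Carath\'eodory's theorem suffice to prove its accuracy, and the output is no larger than the input.

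\textbf{Optimal rates}: We used a single cell size to keep the proof short. The resulting exponent $\frac K{d+K}$ is below the exponent $\min\{1,K/d\}$ that is optimal under $(\epsilon,\delta)$-differential privacy. Ding, He and Zhu \cite{DHZ26a} ask for the optimal rate under $\epsilon$-differential privacy. Measuring cellwise moments at several cell sizes is a natural approach to that question.

\appendix

\section{Proofs of the theorems}

\subsection{Proof of the Main Theorem}\label{app:main}

We first prove the four claims of Proposition \ref{prop:t}, and then choose $t$. A point $\mathbf y$ of a cell $I$ satisfies $\|\mathbf y-\mathbf a_I\|_\infty\le1/t\le1$. Hence
\begin{equation}\label{eq:col}
\text{every column of $W$ has $l_1$ norm at most $r$.}
\end{equation}

\subsubsection{Differential Privacy}

Changing one record changes $W\mathbf h$ by a difference of two columns, which has $l_1$ norm at most $2r$ by \eqref{eq:col}. So step 2 is the Laplace mechanism, and $\tilde D$ is a function of its output.

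\subsubsection{Accuracy}

Let $E=\|W(\mathbf v-\mathbf h)\|_1$ be the total error in the moments.

\paragraph{Moment error:}
The vector $\mathbf h$ is feasible in step 3, so $\|W\mathbf u^*-\hat{\mathbf b}\|_1\le\|W\mathbf h-\hat{\mathbf b}\|_1=\|\boldsymbol\Delta\|_1$. Since $\mathbf u^*$ has at most $R$ nonzero entries, $\|\mathbf v-\mathbf u^*\|_1\le R$. By \eqref{eq:col} and the triangle inequality,
\[
E\le rR+2\|\boldsymbol\Delta\|_1 .
\]
With $\sigma=2r/\epsilon$, each noise coordinate satisfies $\mathbb E\,e^{|\Delta_i|/(2\sigma)}=2$. Markov's inequality gives $\mathbb P(\|\boldsymbol\Delta\|_1\ge4\sigma R)\le2^Re^{-2R}\le e^{-R}\le e^{-t^d}$. Outside this event,
\begin{equation}\label{eq:E}
E<rR+8\sigma R=r^2t^d(1+16/\epsilon).
\end{equation}

\paragraph{Query error:}
The coordinates of $W(\mathbf v-\mathbf h)$ with $\mathbf k=\mathbf 0$ add up to $\|\mathbf v\|_1-n$. Therefore
\begin{equation}\label{eq:mass}
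\big|\,\|\mathbf v\|_1-n\,\big|\le E,\qquad\text{and so}\qquad\|\mathbf v-\mathbf h\|_1\le2n+E .
\end{equation}
Take any $f\in C_B^K$. Let $\mathbf f=(f(\mathbf y))_{\mathbf y\in\mathcal G_N}$, and let $c_{(I,\mathbf k)}=\partial^{\mathbf k}f(\mathbf a_I)/\mathbf k!$, so that $\|\mathbf c\|_\infty\le B$. For $\mathbf y\in I$, the entry $(W^T\mathbf c)_{\mathbf y}$ is the value at $\mathbf y$ of the Taylor polynomial of $f$ about $\mathbf a_I$. Thus $\|\mathbf f-W^T\mathbf c\|_\infty\le B(d/t)^K$, and
\[
|\mathbf f\cdot(\mathbf v-\mathbf h)|\le|\mathbf c\cdot W(\mathbf v-\mathbf h)|+|(\mathbf f-W^T\mathbf c)\cdot(\mathbf v-\mathbf h)|\le BE+B(d/t)^K(2n+E).
\]
The rounding in step 1 gives $|\mathbf f\cdot\mathbf h-nq_f(D)|\le ndB/t^K$. By \eqref{eq:mass}, stopping or padding in step 4 removes or adds at most $E$ points, so $|nq_f(\tilde D)-\mathbf f\cdot\mathbf v|\le BE$. Adding these three bounds and dividing by $n$,
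\[
|q_f(\tilde D)-q_f(D)|\le3d^KB\left(\frac1{t^K}+\frac En\right).
\]
The right side does not depend on $f$, so \eqref{eq:E} gives the claimed accuracy.

\subsubsection{Running time}

If we store $r$ entries per column of $W$, everything except step 3 takes time $O(n+N^d)$. The matrix is block diagonal, so step 3 splits into one problem per cell, each with $r$ rows. It suffices to solve each problem using at most $r$ columns, in time linear in its number of columns.

Fix a cell, let $\mathbf b\in\mathbb R^r$ be its part of $\hat{\mathbf b}$, and let $W_S$ consist of a set $S$ of columns of its block. By duality,
\[
\min_{\mathbf u\ge0}\|W_S\mathbf u-\mathbf b\|_1=\max\{\mathbf b\cdot\mathbf z:\ \|\mathbf z\|_\infty\le1,\ W_S^T\mathbf z\le0\}.
\]
The right side has $r$ variables and $|S|+2r$ constraints, so this value can be computed in time $O(|S|)$ \cite{M84}. Start with all columns of the block. While $|S|>r$, split $S$ into $r+1$ parts whose sizes differ by at most one. By Carath\'eodory's theorem, some part can be deleted without changing the value; try each part and delete the first that works. The size of $S$ falls geometrically, so the total time is linear. What remains is a program of constant size on at most $r$ columns, which we solve directly.

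Summing over the cells, the algorithm takes time $O(n+N^d)=O(n+t^{dK})$.

\subsubsection{Size of the output synthetic database}

Step 4 returns exactly $n$ points. This completes the proof of Proposition \ref{prop:t}.

\subsubsection{Choice of the cell size}

If $\epsilon\ge A\sqrt\tau$, Theorem \ref{thm:main} follows from Proposition \ref{prop:large}. Otherwise, run Algorithm \ref{alg:main} with $t=\lceil\tau^{3/2}\rceil\le2\tau^{3/2}$. Since $n=\tau^{2d+K}$, both $t^{-K}$ and $t^d/n$ are $O(\tau^{-K-1/2})$. Proposition \ref{prop:t} gives error
\[
O\left(\tau^{-K-1/2}\cdot\frac{1+\epsilon}{\epsilon}\right)=O(\tau^{-K}/\epsilon),
\]
with failure probability at most $e^{-t^d}\le e^{-\tau}$. The running time is $O(n+n^{\frac{3dK}{4d+2K}})$, which is $O(n^{\frac{3dK+5d}{4d+2K}})$ because $3dK+5d\ge4d+2K$. This proves Theorem \ref{thm:main}. \qed

\subsection{Proof of Proposition \ref{prop:large}}\label{app:large}

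If $\epsilon\ge A\sqrt\tau$, then $\epsilon\ge A$ and $n\le\epsilon^{4d+2K}$. So $nM^d$ is bounded by a fixed polynomial in $\epsilon$, and is at most $e^{\epsilon/2}$ once $A$ is large enough. Thus $np\le e^{-\epsilon/2}$, and in particular $p<1$.

Whatever its value, a record is sent to each grid point with probability between $p/M^d=e^{-\epsilon}$ and $1$. Records are treated independently, so the mechanism is $\epsilon$-differentially private. It spends constant time on each record.

Let $j=\lceil2\tau/\epsilon\rceil$. The probability that at least $j$ records are replaced is at most $\binom njp^j\le(np)^j\le e^{-\tau}$. Otherwise fewer than $2\tau/\epsilon$ are replaced, and every smooth query has error less than
\[
\frac{dB}{M}+\frac{2B}{n}\cdot\frac{2\tau}{\epsilon}\le\frac{(d+4)B\tau}{n\epsilon}\le\frac{(d+4)B\tau^{-K}}{\epsilon}.
\]
This proves the proposition. \qed

\end{document}
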